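\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A note on the limits of deterministic gradient sampling\\ for non-Lipschitz functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic gradient sampling computes a descent direction at a given point by adding one subgradient at a time to an approximation of the $\eps$-subdifferential. It is known to terminate for locally Lipschitz functions that are weakly lower semismooth. We consider continuous semialgebraic functions that are only required to be Lipschitz near the given point, and show that termination then depends on the dimension. In at most three variables, the method with a positive criticality tolerance cannot run forever. In four or more variables it can, even for a H\"older continuous, directionally Lipschitzian function that has no $\eps$-critical points and is continuously differentiable near every sample point.
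\end{abstract}

\section{Introduction}

Many descent methods for a nonsmooth function $f:\R^n\to\R$ are built on the \emph{Goldstein $\eps$-subdifferential} $\partial_\eps f(x_0)$ \cite{G1977}, which collects the Clarke subgradients from a ball of radius $\eps$ around the current point $x_0$. Their analysis usually assumes that $f$ is locally Lipschitz, so that this set is bounded. Some of the best known applications violate this assumption. The spectral abscissa of a matrix that depends polynomially on parameters, for instance, is continuous and semialgebraic, but its gradient may be unbounded near multiple eigenvalues. The \emph{random} gradient sampling method was applied to such functions from the start \cite{BLO2005}. Burke and Lin \cite{BL2021} later extended its convergence theory to directionally Lipschitzian functions, up to certain degenerate limit points.

In \emph{deterministic} gradient sampling \cite{MY2012,GP2021}, the negative of the shortest convex combination of all known subgradients serves as a trial direction. If it gives too little descent, then a bisection along this direction supplies a further subgradient, and the process is repeated. Gebken \cite{G2023} constructed a bisection that provably terminates for locally Lipschitz, weakly lower semismooth functions, and thereby completed the convergence theory for this class. As future work, he proposed to study directionally Lipschitzian and more general non-Lipschitz functions.

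This note determines how far the termination result extends among continuous semialgebraic functions that are Lipschitz near $x_0$. (For any continuous semialgebraic function, the latter holds for all $x_0$ outside a closed null set.) The bisection causes no difficulty as long as subgradients exist at the queried points. The difficulty is that ever larger subgradients may improve the direction by ever smaller amounts. We show that this effect has a sharp threshold in the dimension. For $n\le3$, the method cannot run forever if its criticality tolerance is positive or $x_0$ is not $\eps$-critical (Theorem~\ref{thm:three}). This requires neither directional Lipschitz continuity nor a nondegeneracy condition. For every $n\ge4$, there is a directionally Lipschitzian function of the above class without $\eps$-critical points on which the method never finds a descent direction (Theorem~\ref{thm:four}). Its H\"older exponent can be taken arbitrarily close to $1$, and the same function works for all descent parameters, all radii $\eps\ge1$ and all small tolerances.

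The deterministic complexity bounds of Kong and Lewis \cite{KL2022} and the lower bounds in \cite{JKLSZ2023,K2026,DY2026} concern Lipschitz functions, for which the number of new subgradients needed at one point is always finite. The counterexample in \cite{G2023} concerns an earlier version of the bisection, whereas in ours every bisection stops at once. Our main tool from the literature is the projection formula of Bolte, Daniilidis, Lewis and Shiota \cite{BDLS2007}. The strategy of first prescribing a self-similar run and then interpolating a function is familiar from counterexamples for smooth methods, such as \cite{M2004}.

Section~\ref{sec:basics} recalls the method and rewrites it as a cutting-plane scheme. Section~\ref{sec:three} proves termination for $n\le3$, and Section~\ref{sec:four} constructs the counterexample. Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{sec:appendix} shows that one additional sample per iteration removes the failure in every dimension.

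\section{Computing descent directions for non-Lipschitz functions}\label{sec:basics}

Let $f:\R^n\to\R$ be continuous. Its \emph{Clarke subdifferential} $\partial f(x)$ is the closed convex hull of the sum of the limiting and the horizon subdifferential (\cite{BDLS2007}, Definition~1). It is the usual one where $f$ is locally Lipschitz, and may be unbounded or empty elsewhere. Let $B_\eps(x)$ be the closed Euclidean ball of radius $\eps$ around $x$, and let $\partial_\eps f(x)$ be the closed convex hull of all $\partial f(x')$ with $x'\in B_\eps(x)$. The point $x$ is \emph{$\eps$-critical} if $0\in\partial_\eps f(x)$. The function $f$ is \emph{directionally Lipschitzian} (cf.\ \cite{BL2021}) if for every $x$ there is a $d$ such that $(f(x'+td')-f(x'))/t$ is bounded above for $(x',d')$ near $(x,d)$ and small $t>0$.

\subsection{Semialgebraic functions}

A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities, and a map is semialgebraic if its graph is. We use the basic theory of such sets \cite{BCR1998}, in particular cell decomposition, curve selection and the existence of semialgebraic sections of projections.

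By Puiseux expansion, a semialgebraic function $g$ of $\tau>0$ is $C^1$ for small $\tau$. It either vanishes for all small $\tau$ or satisfies
\begin{equation}\label{eq:puiseux}
g(\tau)=(a+o(1))\tau^\gamma,\qquad \tau g'(\tau)=(\gamma+o(1))g(\tau)\qquad(\tau\searrow0)
\end{equation}
with $a\ne0$ and a rational \emph{exponent} $\gamma$. In particular, $\tau g'(\tau)\to0$ if $g$ is bounded.

Now let $f$ be continuous and semialgebraic. Then the graph of $\partial f$ is semialgebraic. By \cite{BDLS2007}, Corollary~9, there is a partition of $\R^n$ into finitely many semialgebraic $C^1$ manifolds, on each of which $f$ is $C^1$, such that the tangential component of every $\xi\in\partial f(x)$ is the gradient of $f$ along the manifold containing $x$. A semialgebraic curve $x(\tau)$ stays in one of these manifolds for small $\tau>0$, so for such $\tau$,
\begin{equation}\label{eq:chain}
(f\circ x)'(\tau)=\ip{\xi}{x'(\tau)}\qquad\forall\xi\in\partial f(x(\tau)).
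\end{equation}
Finally, let $O$ be open and convex, and suppose that $\ip{\nabla f}{w}\le-1$ on $O$ outside a nowhere dense semialgebraic set. Then
\begin{equation}\label{eq:integrate}
f(x+tw)\le f(x)-t\qquad\text{whenever }t\ge0\text{ and }x,\,x+tw\in\overline O.
\end{equation}
Indeed, almost every line with direction $w$ meets the exceptional set in finitely many points. On these lines \eqref{eq:integrate} follows from the mean value theorem, and on the others by continuity.

\subsection{Deterministic gradient sampling}

Algorithm~\ref{algo} is the method of \cite{MY2012,GP2021} as presented in \cite{G2023}, with a tolerance $\delta$ for criticality. It is only defined as long as $\partial f$ is nonempty at the points where a subgradient is requested, which we assume whenever we speak of a run.

\begin{algorithm}
\caption{Deterministic gradient sampling}\label{algo}
\begin{algorithmic}[1]
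\Require Point $x_0\in\R^n$, radius $\eps>0$, descent parameter $c\in(0,1)$, tolerance $\delta\ge0$.
\State Compute $\xi_0\in\partial f(x_0)$ and set $k=1$.
\State Compute $v_k=-\argmin\{\|\xi\|:\xi\in\conv\{\xi_0,\dots,\xi_{k-1}\}\}$.
\State If $\|v_k\|\le\delta$ or $f(x_0+\eps v_k/\|v_k\|)\le f(x_0)-c\eps\|v_k\|$, then stop.
\State Find $t_k\in(0,\eps/\|v_k\|)$ and $\xi_k\in\partial f(x_0+t_kv_k)$ with $\ip{\xi_k}{v_k}>-c\|v_k\|^2$.
\State Increase $k$ by one and return to step 2.
\end{algorithmic}
\end{algorithm}

Algorithm~2 of \cite{G2023}, which we call \emph{the bisection}, carries out step 4 for $v=v_k$ as follows. It chooses $\tilde c<c$ such that
\[
h(t):=f(x_0+tv)-f(x_0)+\tilde c\,t\|v\|^2
\]
is positive at $\eps/\|v\|$, and starts with $[a_1,b_1]=[0,\eps/\|v\|]$. At the midpoint $t$ of $[a_j,b_j]$ it evaluates a subgradient, and it stops if this satisfies the inequality in step 4. Otherwise it keeps the right half of the interval if $h(t)<h(b_j)$, and the left half if not. The termination argument of \cite{G2023} carries over to our setting.

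\begin{lemma}\label{lem:bisection}
If $f$ is continuous and semialgebraic, then the bisection cannot run forever.
\end{lemma}
\begin{proof}
Otherwise the intervals shrink to a point $\bar t$. By induction, $h(a_j)<h(b_j)\le h(b_{j+1})$, so $h(a_j)<h(\bar t)$ for all $j$. Thus there are midpoints converging to $\bar t$ from the left. Moreover, $h'$ has constant sign on some interval $(\bar t-\tau,\bar t)$, and this sign must be positive. By \eqref{eq:chain}, all subgradients at these midpoints eventually satisfy $\ip{\xi}{v}=h'(t)-\tilde c\|v\|^2>-c\|v\|^2$, a contradiction.
\end{proof}

It remains to study the loop in Algorithm~\ref{algo}. We use the standard dual description of step 2, in which every subgradient cuts off the current point of a polyhedron. Let
\[
\mathcal P_k:=\{w\in\R^n:\ip{\xi_i}{w}\le-1\text{ for all }i<k\}.
\]

\begin{lemma}\label{lem:dual}
We have $v_k\neq0$ if and only if $\mathcal P_k\ne\emptyset$, and in this case $w_k:=v_k/\|v_k\|^2$ is the shortest vector in $\mathcal P_k$. The inequality in step 4 reads $\ip{\xi_k}{w_k}>-c$, and $\|v_k\|$ is strictly decreasing. In an infinite run with $\inf_k\|v_k\|>0$, the sequence $(w_k)_k$ converges to some $\bar w\in\bigcap_k\mathcal P_k$.
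\end{lemma}
\begin{proof}
Optimality in step 2 gives $\ip{\xi_i}{v_k}\le-\|v_k\|^2$ for $i<k$, so $w_k\in\mathcal P_k$ if $v_k\ne0$. Conversely, every $w\in\mathcal P_k$ satisfies $\ip{v_k}{w}\ge1$. Hence $v_k\neq0$ and
\begin{equation}\label{eq:pythagoras}
\|w-w_k\|^2\le\|w\|^2-\|w_k\|^2\qquad\forall w\in\mathcal P_k.
\end{equation}
As $w_k\notin\mathcal P_{k+1}$, the norms $\|w_k\|=1/\|v_k\|$ increase strictly. If they are bounded, then \eqref{eq:pythagoras} shows that $(w_k)_k$ is a Cauchy sequence.
\end{proof}

Since $\ip{\xi_k}{w_k-w_{k+1}}>1-c$, convergence of $(w_k)_k$ forces $\|\xi_k\|\to\infty$. This is why the loop is finite for locally Lipschitz functions when $\delta>0$. For merely continuous functions it can be infinite already in the plane.

\begin{example}\label{ex:plane}
Let $z_k:=1-2^{1-k}$ for $k\ge1$. Let $\Psi:\R\to\R$ be continuous, compactly supported and $C^1$ on $\R\setminus\{1\}$, with $\Psi(z_k)=1$ and $\Psi'(z_k)=-2^k$. Set
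\[
f(x):=-x_2+\max\{1,\,4x_2\Psi(x_1/x_2)\},
\]
where $x_2\Psi(x_1/x_2)$ is read as $0$ for $x_2\le0$. Let $x_0=0$, $\eps=1$ and $\delta<1/\sqrt2$. Then $\xi_0=(0,-1)$ and $w_1=(z_1,1)$. If $w_k=(z_k,1)$, then both tests in step 3 fail and the first midpoint yields $\xi_k=(-2^{k+2},2^{k+2}z_{k+1}-1)$. The vector $(z_{k+1},1)$ lies in $\mathcal P_{k+1}$ and is a positive combination of $-\xi_0$ and $-\xi_k$, whose constraints are active there. So it equals $w_{k+1}$, and the run is infinite.
\end{example}

By \eqref{eq:puiseux}, the function $\Psi$ in this example cannot be semialgebraic. The next two sections show how far this obstruction reaches.

\section{Termination in at most three dimensions}\label{sec:three}

In this section, $f:\R^3\to\R$ is continuous, semialgebraic and Lipschitz near $x_0$. We assume that there is an infinite run with $\inf_k\|v_k\|>0$ and derive a contradiction. The idea is that late directions lie in finitely many thin cusps around their limit, and that each cut pushes the direction away from the tangent of its cusp. Escaping from this drift requires a cut that almost passes through the limit, and such cuts turn out to be too rare.

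\subsection{Location of the sample points}

After a translation, a rotation and a scaling of $f$, we have $x_0=0$ and $\bar w=e_3$, so $v_k\to e_3$. For large $k$, write $w_k=r_k(z_k,1)$ with $z_k\in\R^2$. Then $z_k\to0$, $r_k\to1$ and $r_k\le\|w_k\|<1$. For $\xi\in\R^3$ define the affine function
\[
\ell_\xi(z):=-\ip{\xi}{(z,1)}-1,
\]
and let $\ell_i:=\ell_{\xi_i}$ and $\sigma:=(1-c)/2$. By Lemma~\ref{lem:dual}, $\ell_i(0)\ge0$ for all $i$, and for large $k$,
\begin{equation}\label{eq:signs}
\ell_k(z_k)\le-\sigma\qquad\text{and}\qquad\ell_i(z_k)>0\quad\forall i<k.
\end{equation}
Since $\|\xi_k\|\to\infty$ and $f$ is Lipschitz near $0$, the sample points stay away from $0$. For large $k$ they therefore have the form $s_k(z_k,1)$ with $s_k\in[s_0,\eps]$, where $s_0>0$ is fixed. Thus $(s_k,z_k,\xi_k)$ belongs to the semialgebraic set
\[
S:=\{(s,z,\xi):s\in[s_0,\eps],\ \xi\in\partial f(s(z,1)),\ \ell_\xi(z)\le-\sigma,\ \ell_\xi(0)\ge0\}.
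\]
On $S$ we put $H:=\ell_\xi(0)-\ell_\xi(z)=-\ip{\nabla\ell_\xi}{z}\ge\sigma$.

A \emph{sector} is a set of the form $\{0<q<\bar\alpha p\}$, $\bar\alpha>0$, together with the orthonormal linear coordinates $(p,q)$ of $\R^2$ in which it has this form. The \emph{angle} of one of its points is $\alpha:=q/p$.

\begin{lemma}\label{lem:cusps}
There are finitely many disjoint sectors, a finite set $\Gamma\subset(0,\infty)$ and $C>1$ with the following property. If $(s,z,\xi)\in S$ and $\|z\|$ is small, then $z$ lies in one of the sectors, and in its coordinates
\begin{gather}
C^{-1}p^\gamma\le\alpha\le Cp^\gamma\quad\text{for some }\gamma\in\Gamma,\label{eq:cusp}\\
\nabla\ell_\xi=H\Big(-\frac{1+u}{p},\frac uq\Big)\quad\text{for some }u\in[C^{-1},C].\label{eq:normal}
\end{gather}
\end{lemma}
\begin{proof}
Consider a semialgebraic curve $(s,z,\xi)(\tau)$ in $S$ with $z(\tau)\to0$ as $\tau\searrow0$. By \eqref{eq:chain},
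\[
\frac{d}{d\tau}f(s(z,1))=-s'\,(\ell_\xi(z)+1)-s\ip{\nabla\ell_\xi}{z'}.
\]
Both $f(s(z,1))$ and $s$ are bounded, $s\ge s_0$, and $|\ell_\xi(z)+1|\le(1+1/\sigma)H$. So \eqref{eq:puiseux} gives
\begin{equation}\label{eq:tangent}
\tau\ip{\nabla\ell_\xi}{z'}=o(H).
\end{equation}
Let $Z$ be the projection of $S$ to the variable $z$. Then $0\notin Z$, and every semialgebraic curve in $Z$ lifts to one in $S$. For $z(\tau)=\tau d$, the left-hand side of \eqref{eq:tangent} equals $-H$. Hence $Z$ contains no initial segment of a ray from $0$. Being semialgebraic, it is even disjoint from some initial segment of each ray.

Cover the plane by four cones of the form $|q|\le p$. In each of them, in the coordinates $(p,q/p)$ and for small $p>0$, the set $Z$ is a finite union of graphs of semialgebraic functions of $p$ and of bands between two such graphs. The two functions bounding a band have the same limit at $p=0$, since otherwise the band would contain an initial segment of a ray. So $z/\|z\|$ has only finitely many accumulation points as $z\to0$ in $Z$. On both sides of each of these directions we place a narrow sector whose $p$-axis points in that direction. These sectors are disjoint, they cover $Z$ near $0$, and $\alpha\to0$ as $z\to0$ in $Z$.

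Fix a sector and define $u:=q\,\partial_q\ell_\xi/H$ on the part of $S$ above it. The formula in \eqref{eq:normal} then follows from $H=-\ip{\nabla\ell_\xi}{z}$. Take a curve as above in this sector and parametrize it by $\tau=p$. If $\gamma>0$ is the exponent of $\alpha(\tau)$, then $\tau q'=(1+\gamma+o(1))q$, and \eqref{eq:tangent} becomes $(\gamma+o(1))u-1=o(1)$. Thus
\begin{equation}\label{eq:ulimit}
u(\tau)\to1/\gamma.
\end{equation}

Decompose $Z$ into graphs and bands again, now in the coordinates $(p,\alpha)$ of the sector. For \eqref{eq:cusp} it suffices to show that the two functions bounding a band have the same exponent, where the zero function has exponent $\infty$. Otherwise, the band contains the curve $\alpha=p^\gamma$ for small $p$, for all rational $\gamma$ in an open interval. A semialgebraic section of $S$ over the band makes $u$ a semialgebraic function of $(p,\alpha)$. It therefore satisfies an equation
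\[
\sum_{(i,j)\in J}\pi_{ij}(u)\,p^i\alpha^j=0
\]
with a finite set $J\ne\emptyset$ and nonzero polynomials $\pi_{ij}$. For all but finitely many $\gamma$, the numbers $i+\gamma j$ with $(i,j)\in J$ are distinct. Substituting $\alpha=p^\gamma$, dividing by the lowest power of $p$ and using \eqref{eq:ulimit}, we find that $1/\gamma$ is a root of one of the $\pi_{ij}$. This cannot hold for infinitely many $\gamma$, so \eqref{eq:cusp} is proved.

Finally, enlarge $C$ so that $C^{-1}<1/\gamma<C$ for all $\gamma\in\Gamma$. If $u\notin[C^{-1},C]$ occurred for arbitrarily small $z$, then it would occur along a semialgebraic curve with $z\to0$. The exponent of its angle belongs to $\Gamma$, which contradicts \eqref{eq:ulimit}.
\end{proof}

\subsection{Proof of termination}

Choose $k_0$ such that \eqref{eq:signs} holds and Lemma~\ref{lem:cusps} applies to $(s_k,z_k,\xi_k)$ for all $k\ge k_0$. Let $\Sigma_k$ be the sector of $z_k$, and let $p_k,q_k,\alpha_k,\gamma_k,u_k,H_k$ be the corresponding quantities. Note that $\alpha_k\to0$. Put
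\[
\kappa:=\frac1{2\max\Gamma},\qquad\eta_k:=\|v_{k+1}-e_3\|\to0.
\]
The next lemma describes a single iteration.

\begin{lemma}\label{lem:step}
There is an $R>1$ such that for every large $k$, at least one of the following holds:
\begin{enumerate}
\item[(a)] $\Sigma_{k+1}=\Sigma_k$, $\;1<\alpha_{k+1}/\alpha_k\le R$ and $p_{k+1}/p_k\le(\alpha_{k+1}/\alpha_k)^\kappa$.
\item[(b)] There is an $i$ with $k_0\le i<k$, $\;\Sigma_i\ne\Sigma_k$, $\;\alpha_i\le R\alpha_k$ and $\min\{\ell_i(0),\ell_k(0)\}\le\eta_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $-v_{k+1}=\sum_{i\in I}\lambda_i\xi_i$ as a convex combination with positive weights. Since $\|v_{k+1}\|<\|v_k\|$, we have $k\in I$. For $i\in I$ let
\[
g_i(z):=-\ip{\xi_i+v_{k+1}}{(z,1)}.
\]
The gradient and the constant term of $g_i-\ell_i$ have norm at most $\eta_k$. For large $k$,
\begin{equation}\label{eq:g}
\sum_{i\in I}\lambda_ig_i\equiv0,\qquad g_i(z_{k+1})=0\ \ (i\in I),\qquad g_k(z_k)<0<g_i(z_k)\ \ (i\in I\setminus\{k\}).
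\end{equation}
Here, the second relation holds because $\ip{\xi_i}{v_{k+1}}=-\|v_{k+1}\|^2$ for $i\in I$. The inequality for $g_k$ follows from \eqref{eq:signs}, and the one for $g_i$ from $-\ip{\xi_i+v_{k+1}}{v_k}\ge\|v_k\|^2-\|v_{k+1}\|\|v_k\|>0$.

We use the rescaled coordinates $(P,Q)=(p/p_k,q/q_k)$ of $\Sigma_k$ on all of $\R^2$. In these, $z_k=(1,1)$, and we write $z_{k+1}=(P^+,Q^+)=(1+d_1,1+d_2)$. By \eqref{eq:normal}, $\ell_k=\ell_k(0)+H_k(u_kQ-(1+u_k)P)$, where $\ell_k(0)\geq0$ and $H_ku_k\ge\sigma/C$. So for large $k$, the function $g_k$ is a positive multiple of $Q-\rho P+b$ with $1<\rho\le\bar\rho:=C+2$ and $b\ge-1$. Now \eqref{eq:g} gives
\begin{equation}\label{eq:d}
0<d_2-\rho d_1=\rho-1-b\le\bar\rho.
\end{equation}
Let $\Lambda:=2+4\bar\rho$ and fix $R\ge\Lambda$ with $2\Lambda/(R-1)\le\kappa$. Since $\alpha_k\to0$, alternative (a) holds for large $k$ as soon as
\begin{equation}\label{eq:a}
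P^+>0,\qquad\chi:=Q^+/P^+\in(1,\Lambda],\qquad P^+\le\chi^\kappa.
\end{equation}

\emph{Case 1: $|d_2|>R|d_1|$.} Then \eqref{eq:d} implies $0<d_2\le2\bar\rho$ and $|d_1|\le1/2$. Hence $P^+>0$ and $\chi\in(1,\Lambda]$. The last inequality in \eqref{eq:a} is clear if $d_1\le0$. If $d_1>0$, then $\chi-1\ge(R-1)d_1/2$, so
\[
\log P^+\le d_1\le\frac{2(\chi-1)}{R-1}\le\frac{2\Lambda}{R-1}\log\chi\le\kappa\log\chi.
\]

\emph{Case 2: $|d_2|\le R|d_1|$.} By \eqref{eq:d}, $d_1\ne0$. By \eqref{eq:g}, $I\ne\{k\}$, and a positive combination of the $g_i$ with $i\neq k$ is constant in the direction $(1,\rho)$. So there is an $i\in I\setminus\{k\}$ with $d_1(\partial_Pg_i+\rho\,\partial_Qg_i)\ge0$. From
\[
0>g_i(z_{k+1})-g_i(z_k)=d_1(\partial_Pg_i+\rho\,\partial_Qg_i)+(d_2-\rho d_1)\,\partial_Qg_i
\]
we obtain $\partial_Qg_i<0$. Thus $(\partial_Pg_i,\partial_Qg_i)$ is a positive multiple of some $(m,-1)$ with
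\begin{equation}\label{eq:m}
\rho d_1\le md_1<d_2,\qquad\text{and hence}\qquad|m|\le R.
\end{equation}

Suppose first that $g_i(0)>0$ and $g_k(0)>0$. As both functions vanish at $z_{k+1}$, this means $mP^+<Q^+<\rho P^+$. So $(\rho-m)P^+>0$, while $(\rho-m)d_1\le0$ by \eqref{eq:m}. Therefore $d_1$ and $P^+=1+d_1$ have opposite signs, that is, $0<P^+<1$. Since $g_i$ is positive at $(0,0)$ and $(1,1)$, it is positive at $(P^+,P^+)$. It vanishes at $(P^+,Q^+)$ and decreases in $Q$, so $Q^+>P^+$. Thus $1<\chi<\rho$, and \eqref{eq:a} holds.

For the remaining $k$ we have $\min\{\ell_i(0),\ell_k(0)\}\le\eta_k$, and we verify the rest of (b). In the orthonormal coordinates of $\Sigma_k$, the gradient $\nabla g_i$ is a positive multiple of $(m\alpha_k,-1)$. We claim that $i\to\infty$ along these $k$. Otherwise, the same $i$ and the same sector $\Sigma_k$ would occur infinitely often. Passing to the limit would give $\ell_i(0)=0$ and $\nabla\ell_i=(0,-\mu)$ with $\mu\ge0$. Then $\ell_i(z_k)=-\mu q_k\le0$, contradicting \eqref{eq:signs}.

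Consequently, \eqref{eq:normal} applies to $\ell_i$, and both components of $\nabla\ell_i$ tend to infinity in absolute value. In the coordinates of $\Sigma_i$, the gradient $\nabla g_i$ is thus a positive multiple of $(-\rho'\alpha_i,1)$ with $\rho'=1+1/u_i+o(1)\in[1,\bar\rho]$. So its direction approaches both the positive $q$-axis of $\Sigma_i$ and the negative $q$-axis of $\Sigma_k$. As there are only finitely many sectors, these two half-axes coincide for large $k$. It follows that $\Sigma_i\ne\Sigma_k$, that the $p$-axes agree up to sign, and that $\alpha_i\le\rho'\alpha_i=|m|\alpha_k\le R\alpha_k$.
\end{proof}

We now apply this lemma at the iterations in which the angle reaches a new minimum.

\begin{theorem}\label{thm:three}
Let $n\le3$, and let $f:\R^n\to\R$ be continuous, semialgebraic and Lipschitz near $x_0$. Assume that $\delta>0$ or that $x_0$ is not $\eps$-critical. Then every run of Algorithm~\ref{algo} has finitely many iterations, however step 4 is carried out. With the bisection, only finitely many subgradients are evaluated in total.
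\end{theorem}
\begin{proof}
The second assertion follows from the first and Lemma~\ref{lem:bisection}. Adding dummy variables, we may take $n=3$. An infinite run would satisfy $\inf_k\|v_k\|>0$, so the preceding lemmas apply.

For large $k$, let $k^*\ge k$ be the first index at which (a) fails. It exists because $\alpha_k\to0$. The points $z_k,\dots,z_{k^*}$ lie in one sector and have increasing angles. If $k\le j<j'\le k^*$ and $\gamma_j=\gamma_{j'}$, then \eqref{eq:cusp} and (a) give
\[
\alpha_{j'}/\alpha_j\le C^2(p_{j'}/p_j)^{\gamma_j}\le C^2(\alpha_{j'}/\alpha_j)^{1/2},
\]
so $\alpha_{j'}\le C^4\alpha_j$. Starting at $k$, jump to the last index up to $k^*$ with the same exponent, advance by one, and repeat. This reaches $k^*$ in at most $|\Gamma|$ rounds, so $\alpha_{k^*}\le(C^4R)^{|\Gamma|}\alpha_k$. Put $B:=R(C^4R)^{|\Gamma|}$.

Call $k$ a \emph{record} if $\alpha_k<\alpha_i$ for all $i$ with $k_0\le i<k$. For a large record $k$, the angle $\alpha_k$ is the smallest among $\alpha_{k_0},\dots,\alpha_{k^*}$. Alternative (b) holds at $k^*$, and its index $i$ is less than $k$ because it belongs to another sector. We conclude that
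\begin{equation}\label{eq:nogap}
\min_{k_0\le i<k}\alpha_i\le B\alpha_k,
\end{equation}
and that there is an index $j(k)\in[k_0,k^*]$ with
\begin{equation}\label{eq:tight}
\alpha_k\le\alpha_{j(k)}\le B\alpha_k,\qquad\ell_{j(k)}(0)\le\eta_{k^*}.
\end{equation}
Let $k_1$ be a large record, and let $k_{\nu+1}$ be the first index from $k_0$ on whose angle is less than $\alpha_{k_\nu}/B$. It is a later record, and $\alpha_{k_{\nu+1}}\ge\alpha_{k_\nu}/B^2$ by \eqref{eq:nogap}. For $j_\nu:=j(k_\nu)$, \eqref{eq:tight} yields
\[
B^{-3}\alpha_{j_\nu}\le\alpha_{j_{\nu+1}}<\alpha_{k_\nu}\le\alpha_{j_\nu},\qquad\ell_{j_\nu}(0)\to0.
\]
In particular, $j_{\nu+1}>k_\nu^*\ge j_\nu$.

Let $T$ be the number of sectors times $|\Gamma|$. For each $\nu$, two indices $j<j'$ among $j_\nu,\dots,j_{\nu+T}$ have the same sector and the same exponent. Since $B^{-3T}\le\alpha_{j'}/\alpha_j<1$, \eqref{eq:cusp} bounds $p_{j'}/p_j$ below by a positive constant independent of $\nu$. On the other hand, \eqref{eq:signs} and \eqref{eq:normal} give
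\[
0<\ell_j(z_{j'})=\ell_j(0)+H_j\frac{p_{j'}}{p_j}\Big(u_j\frac{\alpha_{j'}}{\alpha_j}-1-u_j\Big)\le\ell_j(0)-\sigma\frac{p_{j'}}{p_j}.
\]
For large $\nu$ the right-hand side is negative, a contradiction.
\end{proof}

\section{A counterexample in four dimensions}\label{sec:four}

For $n=4$, directions are described by points $z=(p,q,y)\in\R^3$. We first construct an infinite cutting-plane sequence in $\R^3$ and then a function that produces it. In view of \eqref{eq:tangent}, we place the points on finitely many curves and make each cut parallel to the curve at the point it removes. Our curves are parabolas $\tau\mapsto(\tau p,\tau^2q,\tau^2y)$, whose tangent at $z$ is $Az$ with $A:=\diag(1,2,2)$. The notation of this section is independent of Section~\ref{sec:three}.

\subsection{Construction of the cuts}

Let $e:=(0,0,1)$ and
\[
D:=\diag(-\tfrac12,-\tfrac14,\tfrac14),\qquad\zeta(r):=(2-r,\ 8-5r,\ -r),
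\]
and consider the affine functions
\begin{align*}
F&:=1-5p+3q+5y,\\
U&:=F\circ D=1+\tfrac52p-\tfrac34q+\tfrac54y,\\
V&:=F\circ D^2=1-\tfrac54p+\tfrac3{16}q+\tfrac5{16}y.
\end{align*}
With $F_m(r):=F(D^m\zeta(r))$, direct computation gives
\begin{gather}
F_0(r)=15(1-r),\qquad F_1(r)=F_2(r)=0,\qquad F_3(r)=\tfrac{15}{32}(4-r),\label{eq:F}\\
\ip{\nabla F}{A\zeta(r)}=38-35r,\qquad\ip{\nabla U}{A\zeta(r)}=\tfrac52r-7.\label{eq:FA}
\end{gather}
Let
\[
(r_0,\dots,r_5):=\big(\tfrac{38}{35},\,1,\,\tfrac45,\,\tfrac35,\,\tfrac25,\,\tfrac{19}{70}\big),
\]
so that $r_5=r_0/4$, and let $z_i:=\zeta(r_i)$ for $0\le i\le4$. For a parameter $\eta\ge0$ define
\[
G_0:=F,\qquad G_i:=y+r_{i+1}-a_iU-\eta V\quad(i=1,2,3),\qquad G_4:=y+r_5-a_4U-\eta F,
\]
where $a_i$ is determined by $\ip{\nabla G_i}{Az_i}=0$. By \eqref{eq:FA}, $a_i$ depends continuously on $\eta$, and for $\eta=0$ it equals $4r_i/(14-5r_i)$, that is,
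\begin{equation}\label{eq:ai}
(a_1,a_2,a_3,a_4)=\big(\tfrac49,\tfrac8{25},\tfrac{12}{55},\tfrac2{15}\big).
\end{equation}
We extend both sequences to all $k\in\Z$ by $z_{k+5}=Dz_k$ and $G_{k+5}=G_k\circ D^{-1}$. In particular, $G_{-5}=U$ and $G_{-10}=V$.

\begin{lemma}\label{lem:cuts}
There are $\eta>0$ and $K>0$ such that the following holds.
\begin{enumerate}
\item[(i)] $\partial_yG_k>0$ and $\ip{\nabla G_k}{Az_k}=0$ for all $k$.
\item[(ii)] $G_k(z_k)<0\le G_k(z_l)$ for all $k<l$.
\item[(iii)] Let $k=5j+i$ with $j\ge0$ and $0\le i\le4$. Then $G_{5j-10}$, $G_{5j-5}$ and $G_{k-1}$ vanish at $z_k$ and have linearly independent gradients. Both $e$ and $z_k+Ke$ are combinations of these gradients with positive coefficients, which are bounded uniformly in $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i) and (ii) it suffices to consider $0\le k\le4$.

(i) The equation holds by \eqref{eq:FA} for $k=0$ and by definition otherwise. We have $\partial_yG_0=5$. For $\eta=0$ and $1\le i\le4$ we have $\partial_yG_i=1-\frac54a_i\ge\frac49$, so this derivative is positive for small $\eta$.

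(ii) Let $r\in[r_4,r_0]$. For $m\ge4$ we have $|F_m(r)-1|\le8\cdot2^{-m}+24\cdot4^{-m}\le\frac{19}{32}$. Together with \eqref{eq:F}, this shows
\begin{equation}\label{eq:Fbound}
0<F_m(r)\le\tfrac{27}{16}\qquad\forall m\ge3.
\end{equation}
The claim for $G_0$ follows from \eqref{eq:F} and \eqref{eq:Fbound}. For $i=1,2,3$ and small $\eta$,
\[
G_i(\zeta(r))=r_{i+1}-r,\qquad G_i(D\zeta(r))=r_{i+1}-\tfrac r4-\eta F_3(r)>0,
\]
while $G_4(z_4)=r_5-r_4-9\eta<0$ and $G_4(D\zeta(r))=(r_0-r)/4\ge0$. It remains to treat the points $D^m\zeta(r)$ with $m\ge2$. For $\eta=0$ and $1\le i\le4$,
\[
G_i(D^m\zeta(r))=r_{i+1}-4^{-m}r-a_iF_{m+1}(r)\ge r_{i+1}-\tfrac1{40}-\tfrac{27}{16}a_i.
\]
For $m\ge3$ this inequality follows from \eqref{eq:Fbound}. For $m=2$ it is an equality at $r=r_4$, and the left-hand side is nondecreasing in $r$ because $a_i\ge\frac2{15}$. By \eqref{eq:ai}, the right-hand side equals
\[
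\tfrac1{40},\quad\tfrac7{200},\quad\tfrac3{440},\quad\tfrac3{140}\qquad\text{for }i=1,2,3,4.
\]
These numbers are positive and the points in question form a bounded set, so positivity persists for small $\eta$. We fix such an $\eta>0$, for which also all $a_i$ are positive.

(iii) Let $j=0$. The functions $U$ and $V$ vanish at $z_0,\dots,z_4$, and
\begin{align*}
\tfrac14(y+r_0)&=G_{-1}+\eta U+a_4V,\\
15(y+r_1)&=G_0+6U+8V,\\
y+r_i&=G_{i-1}+a_{i-1}U+\eta V\qquad(i=2,3,4).
\end{align*}
So $G_{i-1}(z_i)=0$, and $e$ is a positive combination of $\nabla G_{i-1}$, $\nabla U$ and $\nabla V$. These gradients are independent because $e$, $\nabla U$ and $\nabla V$ are. Choose $K$ so large that, for each $i$, the closed ball of radius $\|z_i\|$ around $Ke$ lies in the interior of the cone they generate. For general $j$, the gradients are multiplied by $D^{-j}$, and the claim follows from
\[
D^je=4^{-j}e,\qquad D^j(z_k+Ke)=4^{-j}(4^jD^{2j}z_i+Ke),\qquad\|4^jD^{2j}\|=1.\qedhere
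\]
\end{proof}

By (ii), (iii) and the Karush--Kuhn--Tucker conditions, for every $k\ge0$,
\begin{equation}\label{eq:projection}
z_k\text{ minimizes }\|z+Ke\|\text{ subject to }G_l(z)\ge0\text{ for }l\in\{-10,-5,-1\}\cup\{0,\dots,k-1\}.
\end{equation}

\subsection{Construction of the function}

We first interpolate all cuts with $k\ge0$ by one function that increases in $y$. Let $\bar G_k:=G_k/|G_k(z_k)|$.

\begin{lemma}\label{lem:theta}
For every $\beta\in(0,1)$ there is a semialgebraic, locally $\beta$-H\"older function $\theta:\R^3\to\R$, which is $C^1$ on $\{p\ne0\}$, such that
\begin{enumerate}
\item[(i)] $\theta(z_k)=0$ and $\nabla\theta(z_k)=\nabla\bar G_k$ for all $k\ge0$,
\item[(ii)] for every bounded set $X$ there is a $\mu>0$ with $\partial_y\theta\ge\mu(1+\|\nabla\theta\|)$ on $X\cap\{p\ne0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\omega:=q/(p|p|)$ is invariant under $D$. Its values $\omega_i$ at the points $z_i=(p_i,q_i,y_i)$, $0\le i\le4$, are distinct, because $(8-5r)/(2-r)^2$ is strictly increasing for $r<6/5$. Choose piecewise polynomial $C^1$ functions $\varphi:\R\to\R$ and $\psi:\R\to(0,\infty)$, with $\varphi=0$ and $\psi=1$ outside a bounded interval, such that
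\[
\varphi(\omega_i)=\frac{y_i}{p_i^2},\qquad\varphi'(\omega_i)=-\frac{\partial_q\bar G_i}{\partial_y\bar G_i},\qquad\psi(\omega_i)=\frac1{p_i^2\,\partial_y\bar G_i}.
\]
Let $s:=y-p^2\varphi(\omega)$ and $\varrho:=p^2\psi(\omega)$, with $s=y$ and $\varrho=0$ for $p=0$. Both functions are continuous, and their partial derivatives on $\{p\ne0\}$ are bounded on bounded sets. So they are locally Lipschitz. Take an integer $N\ge2$ with $1-1/N\ge\beta$ and define
\[
\theta:=\Theta(s,\varrho),\qquad\Theta(s,\varrho):=s\,E^{-1/(2N)},\qquad E:=s^2+\varrho^{2N},
\]
with $\Theta(0,0):=0$. The function $\Theta$ is continuous, and for $E>0$ and $\varrho\geq0$,
\[
\tfrac12E^{-1/(2N)}\le\partial_s\Theta\le E^{-1/(2N)}\le|s|^{-1/N},\qquad
|\partial_\varrho\Theta|=\frac{|s|\varrho^{2N-1}}{E^{1+1/(2N)}}\le\varrho^{N-2}.
\]
This gives the H\"older continuity. Since $\partial_y\theta=\partial_s\Theta$, it also gives (ii).

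For $0\le i\le4$, the function $s$ vanishes on the parabola through $z_i$, so $\ip{\nabla s(z_i)}{Az_i}=0$. The last two components of $\nabla\theta(z_i)=\nabla s(z_i)/\varrho(z_i)$ agree with those of $\nabla\bar G_i$ by the choice of $\varphi$ and $\psi$. The first one agrees as well, since both vectors are orthogonal to $Az_i$ and $p_i\ne0$. Finally, $s/\varrho$ is invariant under $D$ and has the same gradient as $\theta$ wherever $s=0$ and $p\neq0$. This extends (i) to all $k\ge0$.
\end{proof}

It remains to lift $\theta$ to $\R^4$ and to make the method collect the three initial cuts in \eqref{eq:projection}.

\begin{theorem}\label{thm:four}
Let $n\ge4$ and $\beta\in(0,1)$. There are $\delta_0>0$ and a semialgebraic, locally $\beta$-H\"older, directionally Lipschitzian function $f:\R^n\to\R$, affine near $x_0=0$, with the following properties.
\begin{enumerate}
\item[(i)] $\|\xi\|\ge\delta_0$ for all $x\in\R^n$, $\eps\ge0$ and $\xi\in\partial_\eps f(x)$.
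\item[(ii)] For all $\eps\ge1$, $c\in(0,1)$ and $\delta\in[0,\delta_0)$, Algorithm~\ref{algo} with the bisection runs forever, and $f(x_0+\eps v_k/\|v_k\|)>f(x_0)$ for all $k$. Every bisection stops at its first midpoint, near which $f$ is $C^1$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to treat $n=4$ and then add dummy variables.

\emph{Step 1: The initial cuts.} Let $L_1,L_2,L_3$ be positive multiples of $G_{-10},G_{-5},G_{-1}$. For $J\subsetneq\{1,2,3\}$, let $z^J$ minimize $\|z+Ke\|$ subject to $L_j(z)\ge0$ for $j\in J$. All three multipliers at $z_0$ are positive and unique by Lemma~\ref{lem:cuts}(iii), so $z^J\ne z_0$. By \eqref{eq:projection}, it follows that $\min_jL_j(z^J)<0$. We choose the multiples such that this minimum is attained only once at each of the points $z^J$. Put
\[
\Pi:=\max\{0,-L_1,-L_2,-L_3\}.
\]
By Lemma~\ref{lem:cuts}(iii), the $L_j$ are affine coordinates on $\R^3$, and $y+r_0=\sum_jb_jL_j$ with $b_j>0$. After multiplying all $L_j$ by a large common factor, we have $\sum_jb_j\le\frac12$, and $\Pi>\max\{1,2-y\}$ at each $z^J$.

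The set $X:=\{\Pi\le2-y\}$ is then compact. Indeed, on $X$ we have $\Pi\le2+r_0+\Pi/2$, which bounds the $L_j$ from below, and then $y\le2$ bounds them from above. Define
\[
\Psi:=\max\{\Pi,\ \min\{1-\theta,\ 2-y\}\},
\]
so that $\Psi=\Pi$ outside $X$. Near each $z^J$, we have $\Psi=-L_j$ for some $j\notin J$. For $k\geq0$, we have $\Pi(z_k)=0$ by Lemma~\ref{lem:cuts}(ii), and $y<0$ at $z_k$. So $\Psi=1-\theta$ near $z_k$, and its linearization at $z_k$ is $-\bar G_k$. At all of these points, $\Psi\ge1$.

\emph{Step 2: Definition of $f$.} Let $w(z):=(z+Ke,1)\in\R^4$. For an affine function $G$ on $\R^3$, let $\hat G\in\R^4$ be the vector with $\ip{\hat G}{w(z)}=G(z)$ for all $z$. Every $x$ with $x_4>0$ can be written uniquely as $x=x_4w(z)$, and we set $\hat\Psi(x):=x_4\Psi(z)$. For $x_4\le0$ we set
\[
\hat\Psi(x):=\max\{0,-\ip{\hat L_1}{x},-\ip{\hat L_2}{x},-\ip{\hat L_3}{x}\}.
\]
The latter formula is in fact valid everywhere outside the cone generated by the compact set $w(X)$. So $\hat\Psi$ is locally $\beta$-H\"older away from $0$, and by positive homogeneity also near $0$. For a constant $M>0$ to be fixed in Step 4, let
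\[
f(x):=-x_4+\max\{1,\ M\hat\Psi(x)\}.
\]
This function is semialgebraic and locally $\beta$-H\"older, and it equals $1-x_4$ near $0$. If $x=x_4w(z)$ with $x_4>0$ and $M\hat\Psi(x)>1$, and if $\Psi$ is $C^1$ near $z$, then
\begin{equation}\label{eq:gradient}
\ip{\nabla f(x)}{w(z')}=-1+M\big(\Psi(z)+\ip{\nabla\Psi(z)}{z'-z}\big)\qquad\forall z'\in\R^3.
\end{equation}

\emph{Step 3: Proof of (i) and of the directional Lipschitz property.} Let $Y$ be large and $z'\in B_1(Ye)$. The affine functions $0$, $-L_j$ and $2-y$ are nonpositive at $z'$, since $\partial_yL_j>0$. For $z\in X$ with $p\ne0$, Lemma~\ref{lem:theta}(ii) gives
\[
1-\theta(z)-\ip{\nabla\theta(z)}{z'-z}\le C(1+\|\nabla\theta(z)\|)-Y\partial_y\theta(z)\le0,
\]
where $C$ does not depend on $Y$. Outside a nowhere dense semialgebraic set, $\Psi$ locally coincides with one of these affine functions or, within $X$, with $1-\theta$. So outside a nowhere dense semialgebraic subset of $\R^4$, the gradient $\nabla f$ is $-e_4$, or $-e_4-M\hat L_j$, or it is given by \eqref{eq:gradient} with a nonpositive bracket. In each case $\ip{\nabla f}{w(z')}\le-1$. By \eqref{eq:integrate},
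\[
f(x+tw(z'))\le f(x)-t\qquad\forall x\in\R^4,\ t\ge0,\ z'\in B_1(Ye).
\]
The vectors $tw(z')$ form a cone with nonempty interior, so $f$ is directionally Lipschitzian. Moreover, all Fr\'echet and limiting subgradients $\xi$ satisfy $\ip{\xi}{w(Ye)}\le-1$, and all horizon subgradients satisfy $\ip{\xi}{w(Ye)}\le0$. Hence (i) holds with $\delta_0:=1/\|w(Ye)\|$.

\emph{Step 4: Proof of (ii).} Consider the pairs $(\mathcal G,z)$ of the form
\[
(\{L_j:j\in J\},\ z^J)\qquad\text{or}\qquad(\{L_1,L_2,L_3,\bar G_0,\dots,\bar G_{l-1}\},\ z_l),\quad l\ge0.
\]
For each pair, $G(z)\geq0$ for all $G\in\mathcal G$, and $z+Ke=\sum_{G\in\mathcal G}\mu_G\nabla G$ with $\mu_G\ge0$ and $\mu_GG(z)=0$. By Lemma~\ref{lem:cuts}(iii), we can fix $M$ such that $\sum_G\mu_G\le M$ and $2\|w(z)\|<M$ for all pairs.

Suppose that, at the start of iteration $k$, the known subgradients are $-e_4$ and $-e_4-M\hat G$ for $G\in\mathcal G$, where $(\mathcal G,z)$ is one of these pairs. For $k=1$ this is true with $\mathcal G=\emptyset$. Then $w:=w(z)$ lies in $\mathcal P_k$, and
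\[
w=\sum_{G\in\mathcal G}\frac{\mu_G}{M}\,(e_4+M\hat G)+\Big(\|w\|^2-\sum_{G\in\mathcal G}\frac{\mu_G}{M}\Big)e_4,
\]
because both sides have the same first three components and the same inner product with $w$. As $\|w\|\ge1$, all coefficients are nonnegative, and only active constraints contribute. So $w_k=w$ by Lemma~\ref{lem:dual}. By (i), $\|v_k\|>\delta$. Since $\Psi(z)\ge1$ and $\eps\ge1$,
\[
f(\eps w/\|w\|)\ge\frac{M-1}{\|w\|}>1=f(0),
\]
so the algorithm does not stop. At the first midpoint $x=\eps w/(2\|w\|)$ we have $M\hat\Psi(x)>1$. Thus $f$ is $C^1$ near $x$, and \eqref{eq:gradient} gives $\ip{\nabla f(x)}{w}\ge M-1>-c$. The bisection therefore returns $\xi_k=\nabla f(x)$.

By Step 1 and \eqref{eq:gradient}, $\xi_k=-e_4-M\hat G$, where $G=L_j$ with $j\notin J$ if $z=z^J$, and $G=\bar G_l$ if $z=z_l$. In both cases $\mathcal G\cup\{G\}$ again belongs to one of the pairs, and (ii) follows by induction.
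\end{proof}

A different line search does not repair this failure. On each search ray, $f$ has a single kink, with gradient $\xi_0$ before it and $\xi_k$ behind it. So every implementation of step 4 that avoids the kink produces the same run. One can also remove the kink by using $-x_4+M\hat\Psi(x)$ and starting from its subgradient $\xi_0=-e_4$ at $0$. This variant is not Lipschitz near $x_0$, but it produces the same run for every $\eps>0$ and every implementation of step 4.

\section{Conclusion and future work}\label{sec:conclusion}

For continuous semialgebraic functions that are Lipschitz near $x_0$, and for positive tolerances, infinite runs of deterministic gradient sampling are excluded exactly when $n\le3$. From dimension four on, the local Lipschitz assumption behind the termination result of \cite{G2023} cannot be replaced by semialgebraicity, H\"older continuity and the directional Lipschitz property, even when all three hold together.

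Several questions remain. Theorem~\ref{thm:four} uses one particular starting point, and we do not know whether a semialgebraic function can cause infinite runs for a set of starting points of positive measure. We also do not know whether the spectral abscissa of an affine matrix family can cause them. On the positive side, Theorem~\ref{thm:three} gives no bound on the number of iterations, and its proof uses both the Lipschitz property near $x_0$ and the power laws \eqref{eq:puiseux}. It would be interesting to know whether it extends to functions defined with exponentials and logarithms.

\appendix
\section{A benefit of random sampling}\label{sec:appendix}

The failure in Theorem~\ref{thm:four} is caused by sampling only along the trial directions. The density argument underlying random gradient sampling \cite{BLO2005} shows that one further gradient per iteration prevents it. Let $\Omega$ be the nowhere dense semialgebraic set of points near which the continuous semialgebraic function $f$ is not $C^1$.

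\begin{proposition}
Let $f:\R^n\to\R$ be continuous and semialgebraic, and let $(x^k)_k$ be a dense sequence in $B_\eps(x_0)\setminus\Omega$. Modify Algorithm~\ref{algo} by adding $\nabla f(x^k)$ to the known subgradients in iteration $k$. If $\delta>0$ or $x_0$ is not $\eps$-critical, then every run has finitely many iterations.
\end{proposition}
\begin{proof}
In an infinite run, the proof of Lemma~\ref{lem:dual} gives $w_k\to\bar w$ with $\ip{\nabla f(x^k)}{\bar w}\le-1$ for all $k$. By density, $\ip{\nabla f}{\bar w}\le-1$ on $B_\eps(x_0)\setminus\Omega$. For $\bar v:=\bar w/\|\bar w\|^2=\lim_kv_k$, \eqref{eq:integrate} yields
\[
f(x_0+\eps\bar v/\|\bar v\|)\le f(x_0)-\eps\|\bar v\|.
\]
As $c<1$ and $f$ is continuous, the test in step 3 succeeds for large $k$, a contradiction.
\end{proof}

Independent uniform samples from $B_\eps(x_0)$ form such a sequence with probability one.

\end{document}
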